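\documentclass[12pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsthm,amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage[colorlinks,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{S\arabic{lemma}}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathrm E}
\newcommand{\pr}{\mathbb P}
\newcommand{\cH}{\mathcal H}
\newcommand{\cP}{\mathcal P}
\newcommand{\cA}{\mathcal A}
\newcommand{\cF}{\mathcal F}
\newcommand{\fM}{\mathfrak M}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\ii}{\mathrm i}
\newcommand{\poly}{\mathrm{poly}}
\newcommand{\HS}{\mathrm{HS}}

\title{The Polynomial-Time Boundary for Detecting and Dating a Break in the
Distribution of Functional Data,\\ Assuming Hardness of Lattice Problems}
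\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how small a break in the distribution of $n$ independent curves can be
detected and dated in polynomial time. The break size $\Delta$ is the largest
Wasserstein distance between the laws of a linear score before and after the
break. We assume one break in the middle half of the sample, bounded fourth
moments, and second-moment eigenvalues whose sum beyond the $m$th is at most
$m^{-2s}$. With unlimited computation, breaks of order $n^{-1/2}$ are
detectable. We prove that the maximum mean discrepancy of the Laplace kernel is
at least $\exp(-C\Delta^{-1/(1+s)})$, and that no bounded kernel has a better
exponent. It follows that a kernel CUSUM test detects every break with
$\Delta\ge C(\log n)^{-(1+s)}$. A cubic-time estimator dates such breaks with
error of the minimax order $\Delta^{-2}$. Neither procedure uses $s$.
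Conversely, suppose that finding approximately shortest independent vectors in a
lattice takes exponential quantum time in the worst case. Then for each
polynomial time bound there is a $c>0$ such that no procedure can, for all large
$n$, detect all breaks of size $c(\log n)^{-(1+s)}$ or date them to within
$n/10$. This holds even if the law before the break is a known Gaussian law and
the mean and covariance do not change.
\end{abstract}

\section{Introduction}

This article concerns the limits of structural break analysis for functional
data. For a break in the mean, those limits are well understood. Early tests,
such as that of \citet{berkes}, project the curves on a few principal
components and miss a break orthogonal to them. The fully functional procedure
of \citet{aue} needs no choice of directions. For independent curves it detects
a mean break of norm $\Delta$, in any direction, once $\Delta$ is large
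compared with $n^{-1/2}$, and dates it with error of order $\Delta^{-2}$.
\citet{horvath} developed fully functional procedures for the covariance
operator.

More recent work aims at the entire distribution. \citet{boniece} compare
empirical characteristic functions. \citet{sang} embed the curves in a
reproducing kernel Hilbert space (RKHS) and apply the cumulative sum (CUSUM)
method there. The basis for this approach is that the Gaussian kernel and its
scale mixtures are characteristic on a Hilbert space
\citep{wynne,ziegel}; \citet{lyons} proved the corresponding property of the
energy distance. The kernel test is therefore consistent against a fixed break.

However, being characteristic is a qualitative property. The rates in
\citet{sang} are expressed through the RKHS norm of the break, and so do not say
how large a change in the curves must be. Comparisons of RKHS norms with
Wasserstein distances, such as those of \citet{vayer}, depend on the dimension.
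This leaves open the direct analogue of the guarantee for the mean. If the law
of some unknown score $\ip vX$ moves by $\Delta$, how large must $\Delta$ be for
the break to be found? And is a kernel method the best way to find it?

We answer both questions for independent curves with one break in the middle
half of the sample, bounded fourth moments, and eigenvalue tail sums at most
$m^{-2s}$, where $s\ge0$. Without a limit on computation the detection boundary
is $n^{-1/2}$, as follows easily from a theorem of \citet{boedihardjo}. Under a
worst-case hardness assumption on lattices, we show that the boundary for
polynomial-time procedures is
\begin{equation}\label{eq:boundary}
(\log n)^{-(1+s)},
\end{equation}
and that a kernel CUSUM attains it.

There are three parts to this result. First, we prove a quantitative form of the
characteristic property of the Laplace kernel, and show that no kernel improves
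its exponent. Second, above a constant multiple of \eqref{eq:boundary}, the
statistic of \citet{sang} with this kernel detects the break, and a regression
step dates it with error of order $\Delta^{-2}$. Third, at a smaller constant
multiple of \eqref{eq:boundary}, no procedure with a given polynomial running
time can detect all breaks or date them to within $n/10$. Only the third part
uses the lattice assumption. Thus a constant factor in the break size takes the
best polynomial-time dating error from order $n$ to a power of $\log n$.

The closest results come from learning theory. On the unit ball, polynomial
approximation and dot-product kernels handle Lipschitz functions of one
projection at a cost roughly exponential in $1/\Delta$
\citep{shalev,goel,gopalan}. This corresponds to $s=0$ with bounded data.
Our construction is different, and gives the exponent $1/(1+s)$ for every $s$
with one kernel. Hiding a non-Gaussian direction in Gaussian data is the
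standard source of statistical query lower bounds \citep{dks}, and
\citet{nilesweed} used it as evidence of a computational gap for projected
Wasserstein distances. \citet{bruna}, building on \citet{regev}, reduced
worst-case lattice problems to detecting a hidden periodic direction. See
\citet{tiegel} and \citet{dkr} for related hardness results in agnostic
learning. Our reduction follows the plan of Regev and of Bruna et al. To obtain
\eqref{eq:boundary} with no loss, it must allow a sample size exponential in the
dimension $d$ while the hidden frequency stays of order $\sqrt d$, and we prove
it in that form.

Throughout, $C$ and $c$ are positive constants that may change from line to
line. They depend only on $s$ unless stated otherwise. We write $\hat P_{i:j}$
for the empirical law of $X_i,\dots,X_j$, $\|\cdot\|_{\HS}$ for the
Hilbert--Schmidt norm, and $\poly(\cdot)$ for a polynomially bounded quantity.

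Section~\ref{sec:setup} gives the model and assumptions.
Section~\ref{sec:theory} presents the procedures and theorems, and
Section~\ref{sec:impl} explains how the procedures are computed.
Section~\ref{sec:concl} concludes. The proofs are in the Supplementary Material
that follows it.

\section{Problem Setup}\label{sec:setup}

\subsection{Model and break size}

Let $\cH$ be an infinite-dimensional separable real Hilbert space, such as
$L^2[0,1]$, with orthonormal basis $e_1,e_2,\dots$. Under the null hypothesis
$X_1,\dots,X_n$ are i.i.d.\ elements of $\cH$. The alternative is as follows.

\begin{assumption}\label{ass:break}
The curves $X_1,\dots,X_n$ are independent. For some $k^*\in[n/4,3n/4]$, the law
of $X_i$ is $P$ for $i\le k^*$ and $Q$ for $i>k^*$.
\end{assumption}

We measure the break by the max-sliced Wasserstein distance
\begin{equation}\label{eq:Delta}
\Delta=\|P-Q\|_*,\qquad
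\|\nu\|_*=\sup_{v,f}\Bigl|\int f(\ip vx)\,d\nu(x)\Bigr|,
\end{equation}
where $v$ ranges over unit vectors and $f$ over $1$-Lipschitz functions on $\R$
with $f(0)=0$. This is the largest $1$-Wasserstein distance between the two laws
of a score $\ip vX$. It vanishes only if $P=Q$. It is at least the norm of the
difference of the means, with equality when $Q$ is a translate of $P$.

For $s\ge0$, let $\cP_s$ be the set of laws on $\cH$ such that
\[
\E\|X\|^4\le1,\qquad \sum_{j>m}\lambda_j\le m^{-2s}\quad(m=1,2,\dots),
\]
where $\lambda_1\ge\lambda_2\ge\cdots$ are the eigenvalues of $\E(X\otimes X)$.
The first condition fixes the unit of measurement. The second is vacuous for
$s=0$, and a suitable multiple of Brownian motion satisfies both with $s=1/2$.

\begin{assumption}\label{ass:class}
$P,Q\in\cP_s$.
\end{assumption}

The eigenfunctions are arbitrary and may differ between $P$ and $Q$. Let
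$\cA_s(\epsilon)$ be the set of configurations $(P,Q,k^*)$ that satisfy
Assumptions~\ref{ass:break} and~\ref{ass:class} and have $\Delta\ge\epsilon$.

\subsection{Maximum mean discrepancy}

Unless stated otherwise we use the Laplace kernel
\[
\kappa(x,y)=\exp(-\|x-y\|).
\]
Its RKHS $\fM$ is nested over $\cH$ in the sense of \citet{sang}. The mean
embedding of a finite signed measure $\nu$ is
$\mu_\nu=\int\kappa(x,\cdot)\,d\nu(x)$, and $\|\mu_P-\mu_Q\|_{\fM}$ is the
maximum mean discrepancy. We do not require the embedded observations to have
the same covariance operator before and after the break.

\subsection{Computation}

A procedure is a randomized algorithm that may read the binary expansions of the
coordinates $\ip{X_i}{e_j}$ and of the inner products $\ip{X_i}{X_j}$, one digit
after another. Our lower bound on running time needs a complexity assumption.
For a full-rank lattice $L\subset\R^d$, let $\ell(L)$ be the least $r$ such that
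$L$ has $d$ linearly independent vectors of length at most $r$.

\begin{assumption}\label{ass:lattice}
There are $c_0,C_0>0$ such that no quantum algorithm with running time
$2^{c_0d}$ solves the following problem, on every input with probability at least
$2/3$, for all large $d$. Given an integer basis of $L\subset\R^d$ of bit length
at most $d^{C_0}$, find $d$ linearly independent vectors of $L$ of length at most
$d^2\ell(L)$.
\end{assumption}

This is the exponential-time form of the conjectured hardness of the approximate
shortest independent vectors problem, which underlies lattice-based cryptography
\citep{regev}. It is unproved. It concerns worst-case inputs and involves no
statistical model.

\section{Methodology and Theoretical Results}\label{sec:theory}

All the procedures are built on the measure-valued CUSUM
\[
Z_k=k(\hat P_{1:k}-\hat P_{1:n}),\qquad 1\le k\le n.
\]
Fix $\alpha\in(0,1)$, let $n\ge8$, and put $m=\lfloor n/8\rfloor$. We begin with
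what can be done if computation is free.

\begin{proposition}\label{prop:free}
There is a universal constant $C$ for which the following hold.
\begin{itemize}
\item[(i)] The test that rejects when
$\|\hat P_{1:m}-\hat P_{n-m+1:n}\|_*>C/(\alpha\sqrt n)$ has level $\alpha$ for
null laws in $\cP_0$, and power at least $1-\alpha$ on
$\cA_0(2C/(\alpha\sqrt n))$.
\item[(ii)] Under Assumptions~\ref{ass:break} and~\ref{ass:class} with
$\Delta>0$, a maximizer $\tilde k$ of $\|Z_k\|_*$ satisfies
$\pr(|\tilde k-k^*|\ge x\Delta^{-2})\le Cx^{-1/2}$ for all $x>0$.
\end{itemize}
\end{proposition}

Both rates are minimax. To see this, let $P$ and $Q$ be $N(0,1/4)$ and
$N(\Delta,1/4)$ along $e_1$, with $\Delta\le1/2$. By Pinsker's inequality, the
null and the alternative are within $\Delta\sqrt n$ in total variation, and two
break dates $j$ apart give laws within $\Delta\sqrt j$.

The statistic $\|Z_k\|_*$ involves a nonconvex search over directions. A kernel
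avoids this search, and the next theorem bounds what is lost.

\begin{theorem}\label{thm:ineq}
Under Assumption~\ref{ass:class} with $\Delta>0$, there is $F\in\fM$ such that
\begin{equation}\label{eq:witness}
\int F\,d(P-Q)\ge\frac\Delta2,\qquad \int F^2\,d(P+Q)\le C,\qquad
\|F\|_{\fM}\le\exp\bigl(C\Delta^{-1/(1+s)}\bigr).
\end{equation}
In particular,
\begin{equation}\label{eq:ineq}
\|\mu_P-\mu_Q\|_{\fM}\ge\exp\bigl(-C\Delta^{-1/(1+s)}\bigr).
\end{equation}
\end{theorem}

For detection we use the statistic of \citet{sang} with the Laplace kernel,
\[
T_n=\frac1n\max_{1\le k\le n}\|\mu_{Z_k}\|_{\fM}^2 .
\]
For dating, the embedded break may be exponentially smaller than $\Delta$. We
therefore first learn a score from the two ends of the sample, in the spirit of
the kernel Fisher discriminant of \citet{harchaoui}. With $\rho=n^{-1/4}$, let
$\hat F$ minimize
\[
J(F)=\frac1{2m}\sum_{i=1}^m\Bigl[\{1-F(X_i)\}^2+\{1+F(X_{n+1-i})\}^2\Bigr]
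+\rho\bigl(1+\|F\|_{\fM}^2\bigr)
\]
over $\fM$, and put $\hat\eta=1-J(\hat F)$. Let $\hat k$ be the smallest
maximizer, over $m<k\le n-m$, of
\[
\Bigl|\sum_{i=m+1}^k\hat F(X_i)-\frac{k-m}{n-2m}\sum_{i=m+1}^{n-m}\hat F(X_i)\Bigr|.
\]
Let $\hat I$ be the interval with center $\hat k$ and half-length
$(81/\alpha)^2/\hat\eta$ if $\hat\eta>0$, and $[1,n]$ otherwise. None of these
quantities depends on $s$.

\begin{theorem}\label{thm:upper}
For each $s\ge0$ there is $C$ such that, with
$\epsilon_n=C(\log n)^{-(1+s)}$, the following hold.
\begin{itemize}
\item[(i)] The test that rejects when $T_n>16/\alpha$ has level $\alpha$ for
every null law. Its power tends to one uniformly on $\cA_s(\epsilon_n)$.
\item[(ii)] On $\cA_s(\epsilon_n)$, for all $x>0$,
\[
\pr\bigl(|\hat k-k^*|\ge x\Delta^{-2}\bigr)\le C(x^{-1/2}+n^{-1/4}).
\]
\item[(iii)] Under Assumption~\ref{ass:break} alone,
$\pr(k^*\in\hat I)\ge1-\alpha-Cn^{-1/4}$. On $\cA_s(\epsilon_n)$, the length of
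$\hat I$ is at most $C\alpha^{-2}\Delta^{-2}$ with probability at least
$1-Cn^{-1/4}$.
\end{itemize}
\end{theorem}

The distance between $\epsilon_n$ and $n^{-1/2}$ is very large. The next theorem
shows that the loss in \eqref{eq:ineq} cannot be avoided by another kernel, even
one chosen with knowledge of $P$ and of the break size.

\begin{theorem}\label{thm:kernel}
Let $s\ge0$ and $0<\epsilon\le1/21$. There is a Gaussian law $P\in\cP_s$ with
the following property. Let $\kappa'$ be any measurable positive kernel with
separable RKHS $\fM'$ and $\E_P\kappa'(X,X)<\infty$. Write $\mu'$ for its mean
embedding and $\Sigma'$ for the covariance operator of $\kappa'(X,\cdot)$ under
$P$. Then some $Q\in\cP_s$ has $\Delta\ge\epsilon$ and
\[
\|\mu'_P-\mu'_Q\|_{\fM'}^2\le
\exp\bigl(-\epsilon^{-1/(1+s)}/126\bigr)\,\|\Sigma'\|_{\HS}.
\]
\end{theorem}

Here $\|\Sigma'\|_{\HS}/n$ is the scale of the null fluctuations of the unbiased
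estimate of the squared discrepancy. Since $\|\Sigma'\|_{\HS}\le1$ for a kernel
bounded by one, the exponent in \eqref{eq:ineq} is exact.

\begin{remark}\label{rem:gauss}
The choice of kernel matters. For a Gaussian kernel with any fixed bandwidth,
and for every $s$ and all small $\epsilon$, there are $P,Q\in\cP_s$ with
$\Delta\ge\epsilon$ whose discrepancy is at most $C\exp(-c\epsilon^{-2})$. The
constants here depend on the bandwidth. On the other hand, the energy distance
is at least $\|\mu_P-\mu_Q\|_{\fM}^2$, so \eqref{eq:ineq} also gives a
quantitative form of the theorem of \citet{lyons}. Both claims are checked in
Section~\ref{sec:S3}.
\end{remark}

Our main lower bound applies to all polynomial-time procedures, whether or not
they use kernels.

\begin{theorem}\label{thm:hard}
Suppose that Assumption~\ref{ass:lattice} holds, and let $s\ge0$ and $A\ge1$.
There are $c>0$, depending on $s$, $A$ and $c_0$, and Gaussian laws
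$P_n\in\cP_s$ with the following properties. Let $\mathcal B_n$ consist of the
configurations in $\cA_s(c(\log n)^{-(1+s)})$ in which $P=P_n$ and $Q$ has the
same mean and covariance operator as $P_n$.
\begin{itemize}
\item[(i)] For every test with running time $O(n^A)$, there are infinitely many
$n$ at which its rejection probability is above $1/3$ for i.i.d.\ data from
$P_n$, or below $2/3$ at some configuration in $\mathcal B_n$.
\item[(ii)] For every estimator $\check k$ with running time $O(n^A)$, there are
infinitely many $n$ at which $\pr(|\check k-k^*|>n/10)>1/3$ at some
configuration in $\mathcal B_n$.
\end{itemize}
\end{theorem}

\begin{remark}
The breaks used in the proof resemble the third simulation setting of
\citet{sang}. The principal component scores are independent and keep their
means and variances, and one of them ceases to be Gaussian. That score has a
rapidly oscillating density, and its direction is hidden in an eigenspace of
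dimension of order $\log n$. By Proposition~\ref{prop:free}, the data determine
the date of such a break to within $O((\log n)^{2+2s})$ in probability.
\end{remark}

\section{Sample-Level Implementations}\label{sec:impl}

\subsection{Computation of the test statistic}

Let $K=(\kappa(X_i,X_j))_{i,j\le n}$ and $H=I_n-1_n1_n^{\sf T}/n$. Then
$\|\mu_{Z_k}\|_{\fM}^2=\sum_{i,j\le k}(HKH)_{ij}$, so $T_n$ takes $O(n^2)$
arithmetic operations once the inner products are known. The critical value
$16/\alpha$ is conservative. The proof of the power statement applies to any
critical value that is bounded in probability uniformly over the configurations.

\subsection{Computation of the break date and its confidence interval}

Let $K_0$ be the submatrix of $K$ for the first and last $m$ curves, and let $y$
have entries $1$ for the former and $-1$ for the latter. Put
$b=(K_0+2m\rho I_{2m})^{-1}y$. Then $\hat F=\sum_ib_i\kappa(X_i,\cdot)$, the sum
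being over these $2m$ curves, and $\hat\eta=1-\rho-\rho\,y^{\sf T}b$. Hence
$\hat k$ and $\hat I$ take $O(n^3)$ operations. The linear system has condition
number at most $1+n^{1/4}$, and the inequalities in the proofs have
inverse-polynomial slack. Polynomially many digits therefore suffice, and we
ignore rounding in the upper bounds. We have not optimized the constant in
$\hat I$, which is too large for practical use.

\section{Conclusion}\label{sec:concl}

Over the classes $\cP_s$, a break in the law of an unknown score has the same
minimax rates as a break in the mean. Under Assumption~\ref{ass:lattice}, it is
much harder to find in polynomial time: a break of size $\Delta$ requires
$\log n$ of order $\Delta^{-1/(1+s)}$. The kernel CUSUM test with the Laplace
kernel attains this order for every $s$, and the same order suffices for dating
at the minimax rate.

The constants in the upper and lower boundaries do not match. The lower bounds
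concern the worst case over $\cP_s$, and particular breaks may be far easier. We
have not treated serial dependence, multiple breaks or measurement error.

\clearpage
\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\renewcommand{\theHsection}{S\arabic{section}}
\begin{center}\Large\bf Supplementary Material\end{center}

\section{Proof of Theorem~\ref{thm:ineq}}

For a finite signed measure $\nu$ and $\gamma>0$, put
$M_\nu(\gamma)=\iint e^{-\gamma\|x-y\|^2}d\nu(x)\,d\nu(y)\ge0$. The Laplace
kernel is a scale mixture of Gaussian kernels, which gives
\begin{equation}\label{eq:mixture}
\|\mu_\nu\|_{\fM}^2=\int_0^\infty M_\nu(\gamma)\varpi(\gamma)\,d\gamma,\qquad
\varpi(\gamma)=(4\pi)^{-1/2}\gamma^{-3/2}e^{-1/(4\gamma)}.
\end{equation}

\begin{lemma}\label{lem:window}
Let $S$ be a positive trace-class operator and $q_S(x)=\ip{x}{(I+S)^{-1}x}$.
For every finitely supported $\nu$, every $\omega\in\cH$ and every $\gamma>0$,
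\[
\Bigl|\int e^{-\gamma q_S(x)+\ii\ip\omega x}d\nu(x)\Bigr|
\le\det(I+S)^{1/2}\,e^{\|\omega\|^2/(4\gamma)}M_\nu(\gamma)^{1/2}.
\]
\end{lemma}

\begin{proof}
Let $N_j=\int e^{-\gamma\|x\|^2}x^{\otimes j}d\nu(x)$. Expanding the exponentials,
\[
M_\nu(\gamma)=\sum_{j\ge0}\frac{(2\gamma)^j}{j!}\|N_j\|^2,\qquad
\int e^{-\gamma\|x\|^2+\ii\ip\omega x}d\nu(x)
=\sum_{j\ge0}\frac{\ii^j}{j!}\ip{\omega^{\otimes j}}{N_j}.
\]
By the Cauchy--Schwarz inequality, the second series has modulus at most
$e^{\|\omega\|^2/(4\gamma)}M_\nu(\gamma)^{1/2}$. Translating $\nu$ does not
change $M_\nu$, so the same bound holds with $\|x-z\|^2$ in place of $\|x\|^2$,
for any $z\in\cH$. Now average over $z\sim N(0,S/(2\gamma))$. Integrating
coordinatewise in an eigenbasis of $S$ gives
$\E e^{-\gamma\|x-z\|^2}=\det(I+S)^{-1/2}e^{-\gamma q_S(x)}$.
\end{proof}

Fix a unit vector $v$, a $1$-Lipschitz $f$ with $f(0)=0$, and an integer
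$p\ge2$. We construct $F\in\fM$ with
\begin{equation}\label{eq:approx}
|F(x)|\le C(1+\|x\|),\qquad
\int|F-f(\ip v\cdot)|\,d(P+Q)\le Cp^{-1-s},\qquad
\|F\|_{\fM}\le e^{Cp}.
\end{equation}
The idea is to divide $\cH$ into ellipsoidal shells using Gaussian windows, and
to approximate $f$ on each shell by a band-limited function whose bandwidth is
matched to that shell.

\medskip\noindent\emph{Step 1: a quadratic form.}
Let $\Gamma=\int x\otimes x\,d(P+Q)$ have eigenvalues $g_1\ge g_2\ge\cdots$.
The first $l$ eigenvectors for $P$ and for $Q$ together span a space of
dimension at most $2l$. The trace of $\Gamma$ on its orthogonal complement is at
most $2l^{-2s}$, so $\sum_{j>2l}g_j\le2l^{-2s}$. Hence $lg_{3l}\le2l^{-2s}$.
Since also $g_1\le2$, we get $g_j\le Cj^{-1-2s}$. With $S=p^{1+2s}\Gamma$,
\begin{equation}\label{eq:logdet}
\log\det(I+S)\le\sum_{j\le2p}\log\{1+C(p/j)^{1+2s}\}+p^{1+2s}\sum_{j>2p}g_j\le Cp.
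\end{equation}
Put $q=p^{-2s}+q_S$, so that $0<q(x)\le1+\|x\|^2$. Because
$t/(1+t)\le\log(1+t)$,
\begin{equation}\label{eq:Eq}
\int q\,d(P+Q)=2p^{-2s}+p^{-1-2s}\operatorname{tr}\{S(I+S)^{-1}\}\le Cp^{-2s}.
\end{equation}

\medskip\noindent\emph{Step 2: a partition of unity.}
For $y>0$ let $h(y)=4e^{-y}(1-e^{-y})$, and put
$z_p=\int_0^\infty h(y)^p\,dy/y$ and $W=h^p/z_p$. As $h\ge0.9$ on $[1/2,1]$, we
have $z_p\ge0.9^p\log2$. The binomial theorem gives
\begin{equation}\label{eq:W}
W(y)=\sum_{j=p}^{2p}b_je^{-jy},\qquad \sum_j|b_j|=8^p/z_p\le e^{Cp}.
\end{equation}
Let $Y>0$ have density $W(y)/y$. Since $h(y)\le4y$ and $p\ge2$,
\begin{equation}\label{eq:Y}
\E Y^{-1}\le8+\frac1{z_p}\int_0^{1/8}(4y)^p\frac{dy}{y^2}
\le8+\frac{8\cdot2^{-p}}{0.9^p\log2}\le12 .
\end{equation}

\medskip\noindent\emph{Step 3: band-limited approximations.}
Let $U=p^{1+s}$, and let $f_0(y)$ be $f(y)$ clipped to the interval
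$[-(U-|y|)_+,(U-|y|)_+]$. Then $f_0$ is $1$-Lipschitz, vanishes outside
$[-U,U]$, and equals $f$ on $[-U/2,U/2]$. Moreover
\begin{equation}\label{eq:trunc}
|f_0(y)|\le|y|,\qquad |f(y)-f_0(y)|\le2y^2/U .
\end{equation}
The function $f_0(U\cdot)/U$ is $1$-Lipschitz and supported in $[-1,1]$. By
Plancherel's theorem and the Cauchy--Schwarz inequality, its Fourier transform
has $L^1$ norm at most $C$. Thus $f_0(y)=\int e^{\ii ty}\phi(t)\,dt$ with
$\int|\phi|\le CU$.

Let $V$ have density proportional to $\{\sin(y/4)/y\}^4$. Then $\E|V|<\infty$,
and the characteristic function of $V$ vanishes outside $[-1,1]$. For $u>0$ put
$f_u(y)=\E f_0(y-V/(p\sqrt u))$. Then
\begin{equation}\label{eq:band}
\|f_u-f_0\|_\infty\le\frac C{p\sqrt u},\qquad
f_u(y)=\int_{|t|\le p\sqrt u}e^{\ii ty}\phi_u(t)\,dt,\qquad \int|\phi_u|\le CU.
\end{equation}

\medskip\noindent\emph{Step 4: the function $F$ and its error.}
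Define
\[
F(x)=\int_{p^{-2}}^\infty f_u(\ip vx)\,W(uq(x))\,\frac{du}u
=\E\Bigl[f_{Y/q(x)}(\ip vx)\,\mathbf 1\{Y\ge q(x)/p^2\}\Bigr].
\]
By \eqref{eq:Y}--\eqref{eq:band}, $|F(x)|\le\|x\|+C\sqrt{q(x)}/p$. This gives the
first bound in \eqref{eq:approx}. Using $\pr(Y<a)\le\sqrt a\,\E Y^{-1/2}$, we
also have
\[
|F(x)-f_0(\ip vx)|\le\frac{C\sqrt{q(x)}}p+\|x\|\,\pr\Bigl(Y<\frac{q(x)}{p^2}\Bigr)
\le\frac{C(1+\|x\|)\sqrt{q(x)}}p .
\]
The second bound in \eqref{eq:approx} now follows from the Cauchy--Schwarz
inequality, \eqref{eq:Eq} and \eqref{eq:trunc}.

\medskip\noindent\emph{Step 5: the norm of $F$.}
Let $\nu$ be finitely supported. By \eqref{eq:W} and \eqref{eq:band},
\[
\int F\,d\nu=\sum_{j=p}^{2p}b_j\int_{p^{-2}}^\infty e^{-jup^{-2s}}
\int_{|t|\le p\sqrt u}\phi_u(t)
\Bigl\{\int e^{-juq_S(x)+\ii t\ip vx}d\nu(x)\Bigr\}dt\,\frac{du}u .
\]
Apply Lemma~\ref{lem:window} with $\gamma=ju\ge1/p$ and $\omega=tv$. Here
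$t^2/(4\gamma)\le p/4$. Together with \eqref{eq:logdet}, \eqref{eq:W} and
\eqref{eq:band}, and then the Cauchy--Schwarz inequality with
\eqref{eq:mixture}, this yields
\[
\Bigl|\int F\,d\nu\Bigr|
\le e^{Cp}\int_{1/p}^\infty e^{-\gamma p^{-2s}}M_\nu(\gamma)^{1/2}\frac{d\gamma}\gamma
\le e^{Cp}\|\mu_\nu\|_{\fM}
\Bigl\{\int_{1/p}^\infty\frac{e^{-2\gamma p^{-2s}}}{\gamma^2\varpi(\gamma)}\,d\gamma\Bigr\}^{1/2}.
\]
The last integral is at most
$Ce^{p/4}\int_0^\infty\gamma^{-1/2}e^{-2\gamma p^{-2s}}d\gamma\le Ce^{p/4}p^s$.
So $\mu_\nu\mapsto\int F\,d\nu$ is a linear functional of norm at most $e^{Cp}$
on a dense subspace of $\fM$. Its Riesz representer equals $F$, as one sees by
taking $\nu$ to be a point mass. This proves \eqref{eq:approx}.

\medskip
Finally, choose $f$ and $v$ with $\int f(\ip vx)\,d(P-Q)\ge3\Delta/4$. Take the
least $p\ge2$ for which the second bound in \eqref{eq:approx} is at most
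$\Delta/4$. Since $\Delta\le2$, we have $p\le C\Delta^{-1/(1+s)}$, and
\eqref{eq:witness} follows. Inequality \eqref{eq:ineq} follows from
$\Delta/2\le\|F\|_{\fM}\|\mu_P-\mu_Q\|_{\fM}$. \qed

\section{Proofs of Proposition~\ref{prop:free} and Theorem~\ref{thm:upper}}

We use a finite-sample version of the analysis of seminorm estimators in
\citet{dumbgen}. For a countable class $\cF$ of functions whose envelope is
integrable under $P$ and $Q$, write
$\|\nu\|_{\cF}=\sup_{f\in\cF}|\int f\,d\nu|$.

\begin{lemma}\label{lem:cusum}
Suppose that, for every $j$, the empirical law of $j$ independent draws from $P$
has expected $\|\cdot\|_{\cF}$-distance at most $\sigma/\sqrt j$ from $P$, and
likewise for $Q$. Let $D=\|P-Q\|_{\cF}>0$. Consider $N$ independent observations
with a break from $P$ to $Q$ at $k^*\in[N/8,7N/8]$, and let $Z_k$ be their
CUSUM. Then every maximizer $\tilde k$ of $\|Z_k\|_{\cF}$ satisfies
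\[
\pr(|\tilde k-k^*|\ge x)\le\frac{114\,\sigma}{D\sqrt x}\qquad(x>0).
\]
\end{lemma}

\begin{proof}
We may assume $x\le N$. Let $P_j$ and $Q_j$ be the empirical laws of the last
$j$ observations before the break and the first $j$ after it. Put
$j_0=\lceil x/8\rceil\le\min(k^*,N-k^*)$. The sequences $\|P_j-P\|_{\cF}$ and
$\|Q_j-Q\|_{\cF}$ are reverse submartingales. By the maximal inequality, both
are at most $D/20$ for all $j\ge j_0$, except with probability at most
$40\sigma/(D\sqrt{j_0})\le114\sigma/(D\sqrt x)$. When these bounds hold,
\[
\frac{\|Z_{k^*}\|_{\cF}}{k^*}=\frac{N-k^*}N\|P_{k^*}-Q_{N-k^*}\|_{\cF}
\ge\frac{9D}{80}>\frac D{10}.
\]
For $k=k^*-j$ we have the identity $Z_k=(k/k^*)Z_{k^*}+j(P_{k^*}-P_j)$. If
$j\ge x$, it gives
\[
\|Z_k\|_{\cF}\le\|Z_{k^*}\|_{\cF}-j\bigl(\|Z_{k^*}\|_{\cF}/k^*-D/10\bigr)
<\|Z_{k^*}\|_{\cF}.
\]
The case $k=k^*+j$ follows by reversing time.
\end{proof}

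\begin{proof}[Proof of Proposition~\ref{prop:free}]
By \citet[Theorem~1.1]{boedihardjo}, the empirical law of $j$ independent draws
from a law on $\R^d$ has expected $\|\cdot\|_*$-distance at most
$C(\E\|X\|^3)^{1/3}/\sqrt j$ from that law, with $C$ universal. The bound
extends to $\cH$, because applying a finite-rank projection $\Pi$ changes this
expectation by at most $2\E\|X-\Pi X\|$. Part (i) follows from the triangle and
Markov inequalities. The supremum in \eqref{eq:Delta} may be taken over a
countable class, so Lemma~\ref{lem:cusum} gives (ii).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
Take the constant in $\epsilon_n$ so large that, on $\cA_s(\epsilon_n)$,
Theorem~\ref{thm:ineq} gives $\|F\|_{\fM}\le n^{1/16}$ and
$\|\mu_P-\mu_Q\|_{\fM}\ge n^{-1/16}$. In (ii) and (iii) we may assume that $n$
is large.

(i) Let $V_n=\max_k\|\sum_{i\le k}\{\kappa(X_i,\cdot)-\E\kappa(X_i,\cdot)\}\|_{\fM}$.
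Doob's inequality gives $\E V_n^2\le4n$ under either hypothesis. Under the null,
$T_n\le4V_n^2/n$, so $\E T_n\le16$ and the level follows from Markov's
inequality. Under the alternative, taking $k=k^*$ gives
\[
T_n^{1/2}\ge\tfrac3{16}\sqrt n\,\|\mu_P-\mu_Q\|_{\fM}-2V_n/\sqrt n,
\]
which tends to infinity in probability, uniformly on $\cA_s(\epsilon_n)$.

(ii) and (iii). For $G\in\fM$ let
\[
R(G)=1-\int G\,d(P-Q)+\frac12\int G^2\,d(P+Q)
=1-\ip G{\mu_P-\mu_Q}_{\fM}+\ip G{\Lambda G}_{\fM},
\]
where $\Lambda=\frac12\int\kappa(x,\cdot)\otimes\kappa(x,\cdot)\,d(P+Q)$. The
first term of $J(G)$ is the same expression with $\mu_P-\mu_Q$ and $\Lambda$
replaced by their empirical versions from the two end blocks. Let $\zeta$ be the
sum of the two estimation errors, in the $\fM$ norm and the Hilbert--Schmidt
norm. Since $\kappa(x,x)=1$, we have $\E\zeta\le3/\sqrt m$. So the event
$\Omega=\{\zeta\le\rho\}$ has probability at least $1-Cn^{-1/4}$. On $\Omega$,
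\begin{equation}\label{eq:sandwich}
R(G)\le J(G)\le R(G)+2\rho(1+\|G\|_{\fM}^2)\qquad\text{for all }G\in\fM.
\end{equation}

Condition on the end blocks, and suppose that $\Omega$ holds and $\hat\eta>0$.
Put $\sigma^2=\int\hat F^2d(P+Q)$ and $D=\int\hat F\,d(P-Q)$. The left inequality
in \eqref{eq:sandwich} gives $D\ge\sigma^2/2+\hat\eta\ge\sigma\sqrt{2\hat\eta}$.
The middle block is independent of the end blocks and has at least $n/8$
observations on each side of the break. Lemma~\ref{lem:cusum} with
$\cF=\{\hat F\}$ therefore gives
\begin{equation}\label{eq:cond}
\pr\bigl(|\hat k-k^*|\ge x/\hat\eta\mid\text{end blocks}\bigr)\le81/\sqrt x .
\end{equation}
This proves the coverage statement, with no assumption on $P$ and $Q$.

On $\cA_s(\epsilon_n)$, let $C_1\ge1$ bound $\int F^2d(P+Q)$ in
\eqref{eq:witness}, and take $G=\Delta F/(2C_1)$. Then
$R(G)\le1-\Delta^2/(8C_1)$ and $\|G\|_{\fM}\le n^{1/16}$. On $\Omega$, the right
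inequality in \eqref{eq:sandwich} gives, for large $n$,
\[
\hat\eta\ge1-J(G)\ge\frac{\Delta^2}{8C_1}-4n^{-1/8}\ge\frac{\Delta^2}{16C_1}.
\]
This bounds the length of $\hat I$, and with \eqref{eq:cond} it proves (ii).
\end{proof}

\section{Proof of Theorem~\ref{thm:kernel}}\label{sec:S3}

Both lower bounds use the same family of laws. Let $\varphi$ be the standard
normal density on $\R^d$. For $a\in[0,1]$ and $\omega\in\R^d$, define the density
\[
\varphi_{a,\omega}(\xi)=\frac{1+a\cos\ip\omega\xi}{1+ae^{-\|\omega\|^2/2}}\,\varphi(\xi).
\]
It is at most $2\varphi$, and its total variation distance from $\varphi$ is at
most $a$. Let $\sigma_d^2=d^{-1-2s}/3$. Write $G_d$ and $Q_{a,\omega}$ for the
laws of $X=\sigma_d\sum_{j\le d}\xi_je_j$ when $\xi$ has density $\varphi$ and
$\varphi_{a,\omega}$, respectively.

\begin{lemma}\label{lem:family}
\begin{itemize}
\item[(i)] $G_d$ and $Q_{a,\omega}$ belong to $\cP_s$. If $\|\omega\|\ge1$, then
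$\|G_d-Q_{a,\omega}\|_*\ge a\sigma_d/(12\|\omega\|)$.
\item[(ii)] Let $d$ be large, $a\ge e^{-7}$ and
$\sqrt d\le\|\omega\|\le5\sqrt d$. There is $\tilde Q\in\cP_s$, within
$2^{-d/2}$ of $Q_{a,\omega}$ in total variation, that has the mean and covariance
of $G_d$ and satisfies $\|G_d-\tilde Q\|_*\ge e^{-12}d^{-1-s}$.
\end{itemize}
\end{lemma}

\begin{proof}
(i) We have $\E\|X\|^4\le6d^2\sigma_d^4\le2/3$ and
$\E\|X\|^2\le2d\sigma_d^2=\frac23d^{-2s}$, and at most $d$ eigenvalues are
nonzero. This gives membership in $\cP_s$. Put $t=\|\omega\|$. The function
$(\sigma_d/t)\cos\ip\omega\xi$ is a $1$-Lipschitz function of the score of $X$ in
direction $\omega/t$. Its two expectations differ by
\[
\frac{\sigma_d}t\cdot\frac{a(1-e^{-t^2})^2}{2(1+ae^{-t^2/2})}\ge\frac{a\sigma_d}{12t}.
\]

(ii) Under $\varphi_{a,\omega}$, the variable $\ip\omega\xi/t$ is symmetric and
independent of the orthogonal part of $\xi$, which is standard normal. Its
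variance is $1-at^2e^{-t^2/2}/(1+ae^{-t^2/2})=1-O(de^{-d/2})$. Obtain $\tilde Q$
by rescaling this variable to unit variance. Its density $g$ satisfies
$\int\{g(y)+|yg'(y)|\}dy=O(\sqrt d)$, so the rescaling moves the law by
$O(d^{3/2}e^{-d/2})$ in total variation. It moves the law by $O(de^{-d/2})$ in
$\|\cdot\|_*$, and multiplies the moment bounds above by $1+o(1)$. By (i),
$\|G_d-Q_{a,\omega}\|_*\ge e^{-7}d^{-1-s}/104$, and $e^{-7}/104>e^{-12}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:kernel}]
Take $d=\lfloor(21\epsilon)^{-1/(1+s)}\rfloor\ge\epsilon^{-1/(1+s)}/42$ and
$P=G_d$. By Lemma~\ref{lem:family}, every $Q_{1,\omega}$ with
$\omega\in\{-1,1\}^d$ has $\Delta\ge\epsilon$. Let $g_\omega=dQ_{1,\omega}/dP-1$.
Then
\[
\E_P(g_\omega g_{\omega'})=\frac{e^{-d}(\cosh\ip\omega{\omega'}-1)}{(1+e^{-d/2})^2}.
\]
Put $\Xi(x,x')=2^{-d}\sum_\omega g_\omega(x)g_\omega(x')$, and let $X,X'$ be
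independent with law $P$. Since $\cosh^2t\le\cosh2t$,
\[
\E\,\Xi(X,X')^2=4^{-d}\sum_{\omega,\omega'}\{\E_P(g_\omega g_{\omega'})\}^2
\le(e^{-2}\cosh2)^d\le e^{-2d/3}.
\]
The centered kernel
$\bar\kappa(x,x')=\ip{\kappa'(x,\cdot)-\mu'_P}{\kappa'(x',\cdot)-\mu'_P}_{\fM'}$
satisfies $\E\bar\kappa(X,X')^2=\|\Sigma'\|_{\HS}^2$. Therefore
\[
2^{-d}\sum_\omega\|\mu'_{Q_{1,\omega}}-\mu'_P\|_{\fM'}^2
=\E\{\bar\kappa(X,X')\,\Xi(X,X')\}\le e^{-d/3}\|\Sigma'\|_{\HS},
\]
and some $\omega$ satisfies the asserted bound.
\end{proof}

\begin{proof}[Proof of the claims in Remark~\ref{rem:gauss}]
Take $d=a=1$ and $\omega=1/(21\epsilon)\ge1$, so that $\Delta\ge\epsilon$. The
characteristic functions of $\varphi$ and $\varphi_{1,\omega}$ differ at $t$ by
at most $e^{-(|t|-\omega)^2/2}+e^{-\omega^2/2}$. The squared Gaussian-kernel
discrepancy is the integral of the squared difference against a fixed normal
law, so it is at most $Ce^{-c\omega^2}$. For the second claim, the identity
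$r=\int_0^\infty(1-e^{-\gamma r^2})(4\pi)^{-1/2}\gamma^{-3/2}d\gamma$ shows that
the energy distance equals
$\int_0^\infty M_{P-Q}(\gamma)(4\pi)^{-1/2}\gamma^{-3/2}d\gamma$. Compare this
with \eqref{eq:mixture}.
\end{proof}

\section{Proof of Theorem~\ref{thm:hard}}

We turn a successful test or estimator into a lattice algorithm. The procedure
is used first to recover a hidden frequency, and then to find the nearest point
of a lattice. Regev's quantum step turns the latter ability into a supply of ever
shorter lattice vectors. Throughout, $d$ is large.

\subsection{From a test or estimator to a distinguisher}

Let $B\ge5$ be an integer, to be chosen at the end. Put
\[
P_n=G_{\lfloor B\log_2n\rfloor},\qquad c=e^{-12}(B^{-1}\log2)^{1+s}.
\]
Suppose that (i) or (ii) is false for these choices, so that some procedure with
running time $O(n^A)$ succeeds for all large $n$. Given $d$, take
$n=\lceil2^{d/B}\rceil$. Then $P_n=G_d$, $n\le2^{d/4}$ and
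$c(\log n)^{-1-s}\le e^{-12}d^{-1-s}$.

The \emph{distinguisher} receives $n$ vectors in $\R^d$. It draws $k_0$
uniformly from $\{\lceil n/4\rceil,\lfloor n/2\rfloor,\lfloor3n/4\rfloor\}$ and
replaces the first $k_0$ vectors by fresh standard normal ones. It maps each
vector $\xi$ to $\sigma_d\sum_j\xi_je_j$ and runs the procedure. It accepts if
the test rejects the null, or, in case (ii), if $|\check k-k_0|\le n/10$.

Let $\psi(a,\omega)$ be its acceptance probability on independent inputs with
density $\varphi_{a,\omega}$. For $a=0$ the data are i.i.d.\ and independent of
$k_0$. In case (ii) the three acceptance windows are disjoint. So
$\psi(0,\omega)\le1/3$ in both cases, and hence
\begin{equation}\label{eq:null}
\psi(a,\omega)\le\tfrac13+na .
\end{equation}
By Lemma~\ref{lem:family}(ii),
\begin{equation}\label{eq:alt}
\psi(a,\omega)\ge\tfrac23-n2^{-d/2}\ge\tfrac35
\qquad\text{if } a\ge e^{-7},\quad\sqrt d\le\|\omega\|\le5\sqrt d .
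\end{equation}

We argue below with exact real numbers. The procedure reads $O(n^A)$ digits, and
under the laws above the coordinates and inner products that are not identically
zero have densities bounded by $\poly(d)$. Computing with $O(n^A)+\poly(d)$
digits therefore changes each acceptance probability by $O(n2^{-d})$, an error
that the next proof allows for.

\subsection{Recovering a frequency}

Let $Z\sim N(0,I_d)$. A random pair $(\xi,\vartheta)\in\R^d\times\R$ is a
\emph{phase sample} with amplitude $a$ and frequency $\omega$ if, for every
measurable complex $g$ with $|g|\le1$,
\begin{equation}\label{eq:phase}
|\E g(\xi)-\E g(Z)|\le2^{1-d},\qquad
\bigl|\E g(\xi)e^{\ii\vartheta}-a\,\E g(Z)e^{\ii\ip\omega Z}\bigr|\le2^{1-d}.
\end{equation}
The idea of locating a secret from the acceptance probabilities of a decision
procedure is used by \citet{peikert}. Here a symmetry reduces it to computing a
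center of mass.

\begin{lemma}\label{lem:recover}
Suppose that independent phase samples are available, with unknown
$a\in[e^{-2\pi},1]$ and unknown $\omega$ satisfying $\|\omega\|\le4\sqrt d$. For
any integer $l\ge1$, one can compute $\hat\omega$ such that
$\|\hat\omega-\omega\|\le\sqrt d$ with probability at least $1-2^{-l}$. This
takes $\poly(d,l)$ calls to the distinguisher, and $n\,\poly(d,l)$ samples and
arithmetic operations.
\end{lemma}

\begin{proof}
Fix a coordinate $j$ and a trial value $w\in\R$. Given $(\xi,\vartheta)$, let
$\xi'$ be $\xi$ with $\xi_j$ replaced by a fresh standard normal variable
$\xi_j'$. Put $\vartheta'=\vartheta-w\xi_j+\sqrt d\,\xi'_j$. Apply
\eqref{eq:phase} conditionally on $\xi'_j$, and integrate out the $j$th
coordinate of $Z$. This shows that $(\xi',\vartheta')$ is a phase sample with
amplitude
\[
a_w=a\,e^{-(\omega_j-w)^2/2}.
\]
Its frequency $\omega'$ is $\omega$ with $\omega_j$ replaced by $\sqrt d$. Note
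that $\omega'$ does not depend on $w$, and that
$\sqrt d\le\|\omega'\|\le5\sqrt d$.

Keep $\xi'$ with probability $(1+\cos\vartheta')/2$. By \eqref{eq:phase}, the
sub-probability law of a kept vector is within $O(2^{-d})$ of
$\frac12(1+a_w\cos\ip{\omega'}\cdot)\varphi$, whose mass is at least $1/2$. With
at most $d$ attempts we thus obtain a vector whose law is within $O(2^{-d})$ of
$\varphi_{a_w,\omega'}$. Giving $n$ such vectors to the distinguisher produces a
coin with success probability $\psi(a_w,\omega')+O(n2^{-d})$.

The function $\chi(w)=\{\psi(a_w,\omega')-1/2\}_+$ is symmetric about
$\omega_j$. If $|w-\omega_j|\le1$, then $a_w\ge e^{-7}$, so $\chi(w)\ge1/10$ by
\eqref{eq:alt}. If $|w-\omega_j|\ge\sqrt d$, then
$na_w\le2^{d/4}e^{-d/2}\le1/6$, so $\chi(w)=0$ by \eqref{eq:null}. Hence $\chi$
is supported in $[-5\sqrt d,5\sqrt d]$, and
\[
\int\chi(w)\,dw\ge\frac15,\qquad
\omega_j=\frac{\int w\chi(w)\,dw}{\int\chi(w)\,dw}.
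\]
Estimate both integrals from $ld^5$ uniform points of this interval, using
$ld^5$ tosses of the coin at each point to estimate $\psi$. By Hoeffding's
inequality, except with probability $2^{-l}/d$, every estimate of $\psi$ has
error $O(d^{-2})$, the numerator has error $O(d^{-1})$, and the denominator has
error $O(d^{-3/2})$. The ratio then has error $O(d^{-1})\le1$. Repeat this for
each $j$.
\end{proof}

\subsection{Decoding a lattice}

Let $L\subset\R^d$ be a full-rank integer lattice, let $\ell=\ell(L)$, and let
$L^*=\{u:\ip uy\in\mathbb Z\text{ for all }y\in L\}$. Write
$\varrho_r(x)=e^{-\pi\|x\|^2/r^2}$ and $\varrho_r(E)=\sum_{x\in E}\varrho_r(x)$.
Let $D_{L,r}$ be the law on $L$ proportional to $\varrho_r$. To \emph{decode
$L^*$ within $\beta$} is to return the nearest point of $L^*$ for every input
within distance $\beta$ of $L^*$.

We use the following published facts. The numbers refer to \citet{regev}, where
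the bounds in (L1) and the length bound in (L4) are credited to Banaszczyk and to
Micciancio and Regev. The constant $c_1>0$ is universal.
\begin{itemize}
\item[(L1)] Nonzero vectors of $L^*$ have length at least $1/\ell$. If
$r\ge\sqrt d\,\ell$, then $\varrho_{1/r}(L^*\setminus\{0\})\le2^{-d}$
(Section~2).
\item[(L2)] If $r>2^{2d}\ell$, one can sample from $D_{L,r}$ in polynomial time
with total variation error $2^{-c_1d}$ (Lemma~3.2).
\item[(L3)] Let $\beta$ be less than half the minimum distance of $L^*$. Given
an oracle that decodes $L^*$ within $\beta$, a polynomial-time quantum algorithm
samples from $D_{L,\sqrt d/(\sqrt2\beta)}$ with total variation error
$2^{-c_1d}$ (Lemma~3.14; the error bound is established in its proof).
\item[(L4)] If $r\ge\sqrt{2d}\,\ell$, then with probability $1-o(1)$, $d^2$
independent draws from $D_{L,r}$ span $\R^d$ and all have length at most
$r\sqrt d$ (Lemma~2.5 and Corollary~3.16).
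\item[(L5)] In polynomial time one can compute $\tilde\ell\in[\ell,2^d\ell]$
\citep{lll}. For any point, one can also find in polynomial time a vector of
$L^*$ whose distance from it is at most $2^{d/2}$ times the minimum
\citep{babai}.
\end{itemize}

\begin{lemma}\label{lem:decode}
Let $r\ge3d\ell$, $\beta=\sqrt{2d}/r$ and $l\ge1$. Given $n\,\poly(d,l)$
independent draws from $D_{L,r}$ and a point $t$ within $\beta$ of $L^*$, one can
find the point of $L^*$ nearest to $t$ with probability at least $1-d2^{-l}$,
using $\poly(d,l)$ calls to the distinguisher.
\end{lemma}

\begin{proof}
Write $t=u+e$ with $u\in L^*$ and $\|e\|\le\beta$. By (L1), $\beta<1/(2\ell)$ is
less than half the minimum distance of $L^*$. Put
\[
h=\frac r{\sqrt d},\qquad R=\sqrt{r^2+h^2},\qquad b=\frac{rh}R=\frac r{\sqrt{d+1}}.
\]
As in \citet{bruna}, draw $y\sim D_{L,r}$ and an independent $z$ with density
$h^{-d}\varrho_h$, and set
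\[
\xi=\sqrt{2\pi}\,(y+z)/R,\qquad\vartheta=2\pi\ip ty .
\]
We show that this is a phase sample. Since $\ip uy$ is an integer,
$e^{\ii\vartheta}=e^{2\pi\ii\ip ey}$. Completing the square gives
$\varrho_r(y)\varrho_h(x-y)=\varrho_R(x)\varrho_b(y-x_*)$, where $x_*=r^2x/R^2$.
The complex measure $\E[e^{\ii\vartheta};\,y+z\in dx]$ therefore has density
\begin{equation}\label{eq:poisson}
\frac{\varrho_R(x)}{h^d\varrho_r(L)}\sum_{y\in L}\varrho_b(y-x_*)e^{2\pi\ii\ip ey}
=\frac{\varrho_R(x)}{R^d}\cdot
\frac{\sum_{v\in L^*}\varrho_{1/b}(v-e)\,e^{2\pi\ii\ip{e-v}{x_*}}}{\varrho_{1/r}(L^*)},
\end{equation}
by Poisson summation applied to the sum and to $\varrho_r(L)$.

For $v\ne0$ we have $\|v-e\|\ge\|v\|/2$. Also $b/2\ge\sqrt d\,\ell$. By (L1), the
terms with $v\ne0$ have total modulus at most
$\varrho_{2/b}(L^*\setminus\{0\})\le2^{-d}$, and
$1\le\varrho_{1/r}(L^*)\le1+2^{-d}$. So the last fraction in \eqref{eq:poisson}
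is within $2^{1-d}$ of $\varrho_{1/b}(e)e^{2\pi\ii\ip e{x_*}}$, uniformly in $x$.
The same calculation with $e=0$ gives the density of $y+z$. As
$R^{-d}\varrho_R$ is the density of $RZ/\sqrt{2\pi}$, condition
\eqref{eq:phase} holds with
\[
a=\exp(-\pi b^2\|e\|^2)\ge\exp(-2\pi),\qquad
\omega=\theta e,\qquad \theta=\sqrt{2\pi}\,r^2/R .
\]

Now $\theta\beta=\sqrt{4\pi d}\sqrt{d/(d+1)}$ lies in $[2\sqrt d,4\sqrt d]$. So
Lemma~\ref{lem:recover} applies, and $\hat e=\hat\omega/\theta$ satisfies
$\|\hat e-e\|\le\beta/2$ with probability at least $1-2^{-l}$. The point
$t_1=2(t-\hat e)$ is then within $\beta$ of $2u\in L^*$. After $d$ such rounds,
each with fresh samples, we have a point $t_d$ within $\beta$ of $2^du$. Apply
(L5) to $2^{-d}t_d$, which is within $2^{-d}\beta$ of $u$. The resulting vector
of $L^*$ is within $2\beta$ of $u$, and so equals $u$.
\end{proof}

\subsection{Completion of the proof}

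Let $L$ be an input of the problem in Assumption~\ref{ass:lattice}. We follow the
iteration of \citet{regev}. Let $r_i=2^{2d+1-i}\tilde\ell$ for
$0\le i\le3d+1$. The oracle queries of the algorithm in (L3) have at most
$l_0=\poly(d)$ bits. Put $l=l_0+2d$, and let $N=n\,\poly(d)\ge d^2$ bound the
number of draws needed in Lemma~\ref{lem:decode}.

Suppose that we hold $N$ independent draws from $D_{L,r_i}$, with
$r_i\ge3d\ell$. Fix these draws and all the random bits used in
Lemma~\ref{lem:decode}. This gives a deterministic decoder. By a union bound,
except with probability $O(d2^{-2d})$, it is correct on every possible query
within $\sqrt{2d}/r_i$ of $L^*$. It is a classical circuit, so it can be run
reversibly as the oracle in (L3). Running (L3) $N$ times gives $N$ vectors whose
joint law is within $N2^{-c_1d}+O(d2^{-2d})$ of that of independent draws from
$D_{L,r_i/2}=D_{L,r_{i+1}}$.

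Start with $N$ draws at width $r_0$, obtained from (L2), and apply this step
$3d+1$ times. Some index $i$ has $3d\ell\le r_i<6d\ell$, and all the steps that
lead to it are valid. Their accumulated error is $O(dN2^{-c_1d})+o(1)$. Except
with this probability plus $o(1)$, fact (L4) shows that the output at stage $i$
contains $d$ linearly independent vectors of length at most
$6d^{3/2}\ell\le d^2\ell$. We need not know $i$. Collect the outputs of all
stages that lie in $L$, sort them by length, and select independent vectors
greedily.

The total running time is $n^{A'}\poly(d)$, where $A'$ depends only on $A$.
Choose $B>\max(2A'/c_0,\,2/c_1,\,4)$. Since $n=\lceil2^{d/B}\rceil$, the failure
probability tends to zero, and the running time is below $2^{c_0d}$ for all
large $d$. This contradicts Assumption~\ref{ass:lattice}. \qed

\end{document}
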